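\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Av}{\mathrm{Av}}

\begin{document}

\title{MAML-Based Federated Learning in Mobile Edge Networks --- Optimal Convergence over Unequal Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) combined with Model-Agnostic Meta-Learning (MAML) trains an initial model that each device adapts to its own data. In a mobile edge network, an upload from device $i$ is decoded only with some probability $q_i$. You et al.\ stated a convergence bound for this setting that gives $\mathcal{O}(\epsilon^{-2})$ rounds at best for a squared gradient norm $\epsilon$. In this paper, we determine how the optimal number of rounds depends on the links. For large networks it is $\epsilon^{-3/2}$ times a power mean of the numbers $1/q_i$, in which a vanishing fraction of the largest values is capped. The mean has order $1$ when the gradient heterogeneity is bounded in mean square, and order $1/2$ when it is bounded uniformly. Both bounds are tight up to constants for every link profile. For FL without MAML, the order in the mean-square case is $2/3$, up to logarithmic factors. Consequently, personalization can raise the number of rounds by a factor of almost $\epsilon^{-1/2}$. Our algorithm does not use the individual $q_i$ and tolerates outages that depend on the past and on the data. Our lower bounds cover all protocols, including those with known links and unlimited local computation.
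\end{abstract}

\begin{IEEEkeywords}
Convergence, federated learning, lower bounds, mobile edge networks, model-agnostic meta-learning
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}

\IEEEPARstart{U}{ser} equipments (UEs) in a mobile edge network hold different data, and they reach the base station (BS) over links of different quality. The first difference motivates personalization. In MAML-based FL~\cite{finn,fallah}, the UEs jointly learn an initial model, and each of them adapts it with one gradient step. The second difference decides how long this takes. A UE with a weak link is expensive to hear, but its data cannot be replaced by those of a UE with a strong link.

You, Guo, Feng, Yang and Quek~\cite{you} studied the two effects together. Let $F$ be the meta-objective, and let $U_i$ be the normalized probability that the update of UE $i$ is decoded. Their Theorem~1 states that averaging the decoded updates gives
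\begin{equation}\label{eq:old}
\frac1K\sum_{k<K}\E\|\nabla F(w_k)\|^2\le\frac{4\Delta}{\beta K}
+\Big(\sum_i U_i^2\Big)\Big(\beta L_F(\sigma_F^2+\gamma_F^2)+\frac{\alpha^2L^2\sigma_G^2}{d}\Big).
\end{equation}
Here $\Delta$ is the initial gap, $\alpha$ and $\beta$ are learning rates, and $d$ is the sampled data size. The constants $L_F,\sigma_F,\gamma_F$ involve a uniform bound on the gradients. They deduce that $K=\mathcal{O}(\epsilon^{-3})$ and $d=\mathcal{O}(\epsilon^{-1})$ give accuracy $\epsilon$. The best choice of $\beta$ in \eqref{eq:old} gives $K=\mathcal{O}(\epsilon^{-2})$. The links, and hence the transmit powers, enter only through $\sum_iU_i^2$.

Other rates are known when all links are reliable. LocalMOML~\cite{wang} takes $\mathcal{O}(\epsilon^{-2})$ rounds with client sampling and small batches. If the loss of every sample is smooth, BSpiderBoost~\cite{hu} takes $\mathcal{O}(\epsilon^{-3/2})$ task draws, and Acc-FCSG-M~\cite{wu} takes $\mathcal{O}(\epsilon^{-1})$ rounds in which all UEs upload. Both use $d=\mathcal{O}(\epsilon^{-1})$. Wireless federated meta-learning is also analysed in~\cite{yue,wen}, and unequal availability in FL without MAML is treated in~\cite{gu,xiang}. The lower bounds in~\cite{gu,arjevani,huang,tyurin} restrict the oracle, the algorithm or the compressor. The exponent $3/2$ is therefore familiar for equal links. To our knowledge, the quantity that should replace $\sum_iU_i^2$ has not been identified, and it was not known whether MAML changes it.

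We show that this quantity is a power mean
\[
\Gamma_\kappa=\Big(\frac1n\sum_{i=1}^n q_i^{-\kappa}\Big)^{1/\kappa},
\]
where $q_i$ is the probability that a packet of UE $i$ is decoded, and that MAML does change its order $\kappa$. The contributions are as follows.
\begin{itemize}
\item We prove that $\mathcal{O}(\Gamma_\kappa\epsilon^{-3/2})$ expected rounds suffice with $d=\mathcal{O}(\epsilon^{-1/2})$ (Theorem~\ref{thm:1}). Here $\kappa=1$ under the assumptions listed in~\cite{you}, and $\kappa=1/2$ if the gradients are also bounded, as \eqref{eq:old} requires. No smoothness of single samples is needed.
\item In the case $\kappa=1$ we refine the factor to $\Gamma_{2/3}\log^2(1/\epsilon)+\alpha^2\Gamma_1$ (Theorem~\ref{thm:2}). The arithmetic mean is thus due to the adaptation step alone.
\item We prove lower bounds for every link profile and every protocol (Theorem~\ref{thm:3}). They match up to constants for each fixed $\alpha>0$, and up to logarithms for $\alpha=0$.
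\item We deduce a polynomial gap between MAML-based FL and conventional FL, and we give the power allocations that minimize the three means.
\end{itemize}

Section~\ref{sec:2} describes the model. Section~\ref{sec:3} states the convergence bounds, and Section~\ref{sec:4} builds the algorithm that attains them. Section~\ref{sec:5} evaluates the bounds in two network settings, and Section~\ref{sec:6} concludes. The longer proofs are in the Appendix.

\section{System Model and Problem Formulation}\label{sec:2}

\subsection{Machine Learning Model}

UE $i\in\{1,\dots,n\}$ has a loss $f_i:\R^m\to\R$, which is the average of its sample losses. Let $f=\frac1n\sum_if_i$. The objective is
\[
F(w)=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w)=f_i(\theta_i(w)),\qquad\theta_i(w)=w-\alpha\nabla f_i(w).
\]
Thus $\nabla F_i(w)=(I-\alpha\nabla^2f_i(w))\nabla f_i(\theta_i(w))$. The case $\alpha=0$ is conventional FL. As in~\cite{fallah,you}, a UE can compute
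\begin{equation}\label{eq:est}
\tilde\nabla F_i(w)=\phi_i^{(1)}(w)+\phi_i^{(2)}(w),\qquad
\phi_i^{(1)}(w)=\tilde\nabla f_i\big(w-\alpha\tilde\nabla f_i(w)\big),\qquad
\phi_i^{(2)}(w)=-\alpha\tilde\nabla^2f_i(w)\,\phi_i^{(1)}(w).
\end{equation}
The three empirical derivatives use independent batches of $d$ samples, drawn with replacement.

\subsection{Communication Model}

In each round the BS schedules one UE, which uploads one packet of $Z$ bits. As in~\cite{you}, the downlink has no cost. A packet of UE $i$ is decoded with probability $q_i>0$ and is otherwise erased. In~\cite{you}, a UE is scheduled with probability $1/n$, and $q_i$ is approximated by $(1+N_0\phi/p_i)^{-1}$ for transmit power $p_i$, noise density $N_0$ and decoding threshold $\phi$. We allow any values, and we order the UEs so that $q_1\le\dots\le q_n$.

For the upper bounds we need only that a packet is decoded with probability \emph{at least} $q_i$, conditionally on the whole past and on its content. The true probabilities may therefore vary with time and with the data. For the lower bounds, the erasures are independent of everything else and the probabilities are exactly $q_i$.

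For $\kappa,\vartheta\in(0,1]$, we define the capped power mean
\begin{equation}\label{eq:Gamma}
\Gamma_\kappa(\vartheta)=\Big(\frac1n\sum_{i=1}^n\tilde q_i^{-\kappa}\Big)^{1/\kappa},
\qquad \tilde q_i=\max\{q_i,q_{\lceil\vartheta n\rceil}\}.
\end{equation}
It is nondecreasing in $\kappa$ and nonincreasing in $\vartheta$. It lies between $1$ and the uncapped mean $\Gamma_\kappa$. At least $\vartheta n$ terms in \eqref{eq:Gamma} take the largest value, so
\begin{equation}\label{eq:cap}
\max_i\tilde q_i^{-1}\le\vartheta^{-1/\kappa}\,\Gamma_\kappa(\vartheta).
\end{equation}

\subsection{Problem Formulation}

\begin{defn}
A random point $\hat w$ is an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) if $\E\|\nabla F(\hat w)\|^2\le\epsilon$.
\end{defn}

A \emph{protocol} may use shared and private randomness. The BS starts with no data. It chooses the schedule, the stopping round $K$ and the output from what it has received. A packet may be any function of the sender's data and of everything known to the BS. We write $K^*(\epsilon)$ for the infimum of the worst-case value of $\E K$, over all protocols that output an $\epsilon$-FOSP on every instance satisfying the assumptions below. The problem is to determine $K^*(\epsilon)$ as a function of $q_1,\dots,q_n$.

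\section{Convergence Analysis of MAML-based FL}\label{sec:3}

\subsection{Preliminaries}

For vectors or matrices $x_1,\dots,x_n$, let $\Av_r(x_i)=(\frac1n\sum_i\|x_i\|^r)^{1/r}$, which is the maximum for $r=\infty$. Matrices carry the operator norm. Throughout, $0\le\alpha\le1/L$ and $F(w_0)-\inf F\le\Delta$.

\begin{assum}\label{as:1}
Each $f_i$ is of class $C^2$ and has an $L$-Lipschitz gradient.
\end{assum}
\begin{assum}
Each $f_i$ has a $\rho$-Lipschitz Hessian.
\end{assum}
\begin{assum}
At every point, the gradient and the Hessian of one random sample of UE $i$ have mean squared errors at most $\sigma_G^2$ and $\sigma_H^2$.
\end{assum}
\begin{assum}\label{as:4}
For a given $r\in[2,\infty]$ and all $w$,
\[
\Av_r\big(\nabla f_i(w)-\nabla f(w)\big)\le\gamma_G,\qquad
\Av_2\big(\nabla^2f_i(w)-\nabla^2f(w)\big)\le\gamma_H.
\]
\end{assum}

For $r=2$ these are the four assumptions of~\cite{you}. Uniformly bounded gradients give the case $r=\infty$. Our upper bounds do not use $\gamma_H$. Put
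\[
\kappa(r)=\frac{r}{2(r-1)},\qquad\text{so that}\quad\kappa(2)=1,\quad\kappa(4)=\tfrac23,\quad\kappa(\infty)=\tfrac12.
\]
We also use $V(w)=\Av_r(\nabla f_i(\theta_i(w)))$ and the constants
\[
B^2=8L\Delta+20\gamma_G^2,\qquad L_F=4L+\alpha\rho B,\qquad
\sigma^2=8\sigma_G^2+2\alpha^2\sigma_H^2(B^2+2\sigma_G^2),\qquad\delta=\frac{\sqrt\epsilon}{40}.
\]
The first lemma removes the need for a gradient bound. Its smoothness estimate and the mean squared error in the second lemma are variants of estimates in~\cite{fallah}. The second-order bound on the bias appears, for policy gradients, in~\cite{beik}.

\begin{lem}\label{lem:1}
For all $w$ and $w'$,
\begin{align*}
\|\nabla F_i(w')-\nabla F_i(w)\|&\le\big(4L+\alpha\rho\|\nabla f_i(\theta_i(w))\|\big)\|w'-w\|,\\
V(w)^2&\le4L\big(F(w)-\inf F\big)+20\gamma_G^2.
\end{align*}
\end{lem}

\begin{lem}\label{lem:2}
We have $\|\E\tilde\nabla F_i(w)-\nabla F_i(w)\|\le\alpha^2\rho\sigma_G^2/d$. Each of the three vectors in \eqref{eq:est} differs from its version with exact derivatives by a mean squared error of at most
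\[
\frac1d\Big[8\sigma_G^2+2\alpha^2\sigma_H^2\big(\|\nabla f_i(\theta_i(w))\|^2+2\sigma_G^2\big)\Big].
\]
\end{lem}

\subsection{Analysis of Convergence Bound}

The upper bounds are attained by the algorithm PollFL of Section~\ref{sec:4}. Each of its packets holds one vector of $\R^m$. For fixed problem constants, $Z=\mathcal{O}(m\log(m/\epsilon))$ bits suffice for this vector.

\begin{thm}\label{thm:1}
Let Assumptions~\ref{as:1}--\ref{as:4} hold, and let $\kappa=\kappa(r)$, $\epsilon\le L\Delta$ and $d\ge(\sigma^2/B+\alpha^2\rho\sigma_G^2)/\delta$. For every $n$ and every link profile, PollFL outputs an $\epsilon$-FOSP with
\[
\E K\le C\,\Gamma_\kappa(\vartheta)\Big(\frac{\Delta L_FB}{\epsilon^{3/2}}+\frac{B^2}{\epsilon}\Big),
\qquad\vartheta=\Big(\frac{\delta}{28B}\Big)^{2\kappa},
\]
where $C$ is an absolute constant.
\end{thm}

\begin{thm}\label{thm:2}
Let Assumptions~\ref{as:1}--\ref{as:4} hold with $r=2$. There is a constant $C$, depending only on $L,\rho,\sigma_G,\sigma_H,\gamma_G,\Delta$, with the following property. For $\epsilon\le1/C$ and $d\ge C/\epsilon$, the split version of PollFL outputs an $\epsilon$-FOSP with
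\[
\E K\le C\Big(\Gamma_{2/3}(\epsilon/C)\log^2\frac1\epsilon+\alpha^2\,\Gamma_1(\epsilon/C)\Big)\epsilon^{-3/2}.
\]
\end{thm}

\begin{thm}\label{thm:3}
Fix positive $L,\rho,\gamma_G,\gamma_H,\Delta$, and fix $\alpha\in[0,1/L]$. There are $c,C>0$ such that the following statements hold for all $\epsilon\le1/C$, all $n\ge C/\epsilon$ and every link profile, even if $\sigma_G=\sigma_H=0$.
\begin{itemize}
\item[(a)] Let $\alpha>0$, $\kappa=\kappa(r)$ and $\Gamma=\Gamma_\kappa((C\epsilon)^\kappa)$. If $m\ge C\log(Z\Gamma/\epsilon)$, then
\[K^*(\epsilon)\ge c\,\Gamma\,\epsilon^{-3/2}.\]
For $r=\infty$, this remains true under the further restriction $\|\nabla f_i\|\le\gamma_G$.
\item[(b)] Let $\alpha=0$, $r=2$ and $\Gamma=\Gamma_{2/3}(C\epsilon)$. If $m\ge C\log(Z\Gamma/\epsilon)$, then
\[K^*(\epsilon)\ge c\,\Gamma\,\epsilon^{-3/2}\log^{-3/2}(1/\epsilon).\]
\end{itemize}
\end{thm}

\begin{IEEEproof}
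The two lemmas and the three theorems are proved in the Appendix.
\end{IEEEproof}

Theorem~\ref{thm:3} permits packets whose length is exponential in $m$. Hence neither local training nor the upload of Hessians can avoid these bounds.

\subsection{Discussions}

\begin{cor}\label{cor:1}
Fix the problem constants and $\alpha>0$. Under the conditions of Theorem~\ref{thm:3}(a), with $Z\ge Cm\log(m/\epsilon)$ and $C$ large enough,
\[
c\,\Gamma_\kappa\big((C\epsilon)^\kappa\big)\le\epsilon^{3/2}K^*(\epsilon)\le C\,\Gamma_\kappa\big((\epsilon/C)^\kappa\big).
\]
In particular, if at least a fraction $(C\epsilon)^\kappa$ of the UEs share the smallest $q_i$, then $K^*(\epsilon)=\Theta(\Gamma_\kappa\epsilon^{-3/2})$.
\end{cor}

\begin{IEEEproof}
Combine Theorems~\ref{thm:1} and~\ref{thm:3}(a). In the last case, neither cap changes any $q_i$.
\end{IEEEproof}

\begin{rem}
The aggregation rule has to change, because \eqref{eq:old} fails for unequal links. Take $n=2$, $f_{1,2}(w)=\frac12(w\mp1)^2$, $\alpha=\frac12$, $w_0=0$ and exact derivatives. Then $F_{1,2}(w)=\frac18(w\mp1)^2$ and $F'(w)=w/4$. With uniform scheduling and a small $\beta$, averaging the decoded updates gives $\E w_k\to U_1-U_2$. The left side of \eqref{eq:old} is then asymptotically at least $(U_1-U_2)^2/16$, while its right side tends to $\mathcal{O}(\beta)$. The iterates stay in $[-1,1]$, so the losses can be changed outside this interval to have bounded gradients.
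\end{rem}

\begin{rem}
The different orders have an informal explanation. For $r=2$, a fraction $x$ of the UEs can have gradients of size $x^{-1/2}$. In conventional FL these gradients still change at a rate of at most $L$, so an old report stays useful. MAML multiplies them by a Hessian, and the product changes at the rate $\alpha\rho x^{-1/2}$. The group must be heard about $x^{3/2}\epsilon^{-3/2}$ times in the first case and about $x\epsilon^{-3/2}$ times in the second.
\end{rem}

\section{Polled Federated Learning (PollFL)}\label{sec:4}

\subsection{Problem Decoupling}

We separate three tasks. A \emph{poll} estimates an average over the UEs through the unreliable links. A \emph{tracker} combines polls to follow such an average while the model moves. An outer loop uses the tracked gradient to update the model $N$ times, with steps of length at most $\beta$, where
\[
\beta=\frac{\delta}{L_F},\qquad N=\Big\lceil\frac{\Delta}{7\beta\delta}\Big\rceil.
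\]
Polls use random truncation with reweighting, as in the subsampling of nonrespondents~\cite{hansen} and in~\cite{rhee}. For a single average of bounded values, the factor $\Gamma_{1/2}$ is the classical cost of optimal stratified sampling~\cite{cochran}. Normalized steps with gradient differences come from SPIDER~\cite{fang}, and a tree of differences is used in~\cite{arora}.

\subsection{Problem Solution}

\subsubsection{Polls}
Fix $\vartheta<1/2$. Let $\xi$ be a geometric variable on $\{1,2,\dots\}$ whose parameter is $q_i$ for a uniformly random $i$. Let $D$ be the least integer with $\PP(\xi>D)\le2\vartheta$.

A poll of order $r$, with $\kappa=\kappa(r)$, runs as follows. The BS picks a UE $i$ uniformly. The UE computes a vector $u$ from fresh samples and sends it repeatedly. After the $j$th failure, the BS continues with probability $(j/(j+1))^{1-\kappa}$ if $j<D$, and it stops if $j=D$. The poll returns $Y=j^{1-\kappa}u$ if attempt $j$ succeeds, and $Y=0$ if the BS gives up.

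\begin{lem}\label{lem:poll}
Condition on the past, and let $|u|_r=\Av_r\big(\E[\|u\|^2\mid i]^{1/2}\big)$ and $\Gamma=\Gamma_\kappa(\vartheta)$. A poll of order $r$ takes at most $4\Gamma^\kappa$ rounds in expectation, and
\[
\E\|Y\|^2\le2\Gamma^{1-\kappa}|u|_r^2,\qquad\|\E Y-\E u\|\le2\vartheta^{1-1/r}|u|_r.
\]
\end{lem}

\begin{IEEEproof}
Call $i$ good if $i\ge\lceil\vartheta n\rceil$. The other indices have probability less than $\vartheta$. Jensen's inequality gives $\E[\xi^\kappa;\,i\text{ good}]\le\Gamma^\kappa$. Since $D$ is minimal, $\PP(\xi\ge D,\ i\text{ good})>\vartheta$, and so $\vartheta D^\kappa\le\Gamma^\kappa$. Therefore
\begin{equation}\label{eq:moment}
\E\min\{\xi,D\}^\kappa\le2\Gamma^\kappa.
\end{equation}
Let $\xi'$ be the first successful attempt if the BS never gives up. Given $i$ and $u$, it is stochastically dominated by a geometric variable with parameter $q_i$. The coins of the BS permit attempt $j\le D$ with probability $j^{\kappa-1}$. Thus the expected duration is
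\[
\sum_{j\le D}j^{\kappa-1}\PP(\xi'\ge j)\le\kappa^{-1}\E\min\{\xi,D\}^\kappa\le4\Gamma^\kappa.
\]
For the same reason, $\E Y=\E[u;\,\xi'\le D]$ and $\E\|Y\|^2=\E[\|u\|^2(\xi')^{1-\kappa};\,\xi'\le D]$. Note that $1-\kappa=\kappa(1-2/r)$. Domination, H\"older's inequality and \eqref{eq:moment} now give
\[
\E\|Y\|^2\le|u|_r^2(2\Gamma^\kappa)^{1-2/r},\qquad
\|\E Y-\E u\|\le|u|_r\,\PP(\xi>D)^{1-1/r}.
\]
These imply the stated bounds.
\end{IEEEproof}

\subsubsection{Trackers}
Let $\phi_i(w)$ be a random vector that UE $i$ can compute, and let $\bar\phi(w)=\frac1n\sum_i\E\phi_i(w)$. A tracker has a depth $J$, orders $r_0,\dots,r_J$ and scales $R_0,\dots,R_J\ge\delta$. With $\kappa_\ell=\kappa(r_\ell)$, set
\[
x_\ell=R_\ell\sqrt{\lceil N2^{-\ell}\rceil\,\Gamma_{\kappa_\ell}(\vartheta)},\qquad
X=\sum_{\ell=0}^Jx_\ell,\qquad
n_\ell=\Big\lceil\frac{2\Gamma_{\kappa_\ell}(\vartheta)^{1-\kappa_\ell}R_\ell^2X}{x_\ell\,\delta^2}\Big\rceil.
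\]
The level of step $k\in\{0,\dots,N-1\}$ is the largest $\ell\le J$ such that $2^\ell$ divides $k$. At this step the BS runs $n_\ell$ polls of order $r_\ell$ and forms their average $\bar Y$.
\begin{itemize}
\item If $\ell=J$, the polled vector is $u=\phi_i(w_k)$, and $\hat\phi_k=\bar Y$.
\item If $\ell<J$, it is $u=\phi_i(w_k)-\phi_i(w_{k-2^\ell})$, and $\hat\phi_k=\hat\phi_{k-2^\ell}+\bar Y$.
\end{itemize}

\begin{lem}\label{lem:track}
A tracker uses at most $12X^2/\delta^2$ rounds in expectation. If $\E|u|_{r_\ell}^2\le R_\ell^2$ at every step up to $k$, where $\ell$ is the level of that step, then
\[
\big(\E\|\hat\phi_k-\bar\phi(w_k)\|^2\big)^{1/2}\le\delta+2\sum_{\ell=0}^J\vartheta^{1-1/r_\ell}R_\ell.
\]
\end{lem}

\begin{IEEEproof}
At most $\lceil N2^{-\ell}\rceil$ steps have level $\ell$. The number rounded up in $n_\ell$ is at least $2$, so rounding increases it by a factor of at most $3/2$. By Lemma~\ref{lem:poll}, level $\ell$ costs at most $12x_\ell X/\delta^2$ expected rounds.

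The vector $\hat\phi_k$ is a sum of averages from distinct levels, and the conditional means of the corresponding vectors $u$ telescope to $\bar\phi(w_k)$. The centered outputs of the polls are martingale differences. Their total variance is at most $\sum_\ell\delta^2x_\ell/X=\delta^2$. The remaining error consists of the biases in Lemma~\ref{lem:poll}, which we add by Minkowski's inequality.
\end{IEEEproof}

\subsection{PollFL Implementation}

Algorithm~\ref{alg:1} combines these parts. The basic version obtains $\hat g_k$ from one tracker for $\tilde\nabla F_i$. The split version adds the outputs of two trackers, one for $\phi_i^{(1)}$ and one for $\phi_i^{(2)}$. The parameters are given in Appendix~\ref{app:B}. The UEs keep no state between polls. The BS uses the links only through $D$ and one or two power means.

\begin{algorithm}[h]
\caption{Polled Federated Learning (PollFL)}\label{alg:1}
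\For{$k=0,\dots,N-1$}{
Run step $k$ of the tracker or trackers to obtain $\hat g_k$\;
Set $w_{k+1}=w_k-\beta\hat g_k/\|\hat g_k\|$, or $w_{k+1}=w_k$ if $\hat g_k=0$\;}
Draw $\hat k$ uniformly from the $\lceil N/2\rceil$ indices with the smallest $\|\hat g_k\|$, and output $w_{\hat k}$\;
\end{algorithm}

\section{Performance Evaluation}\label{sec:5}

The comparisons in this section are analytical consequences of the theorems.

\subsection{Convergence Performance Comparisons}

Consider the links $q_i=(i/n)^b$, where $b\ge0$ measures how weak the worst links are.

\begin{cor}\label{cor:2}
For these links, under the size conditions of Theorem~\ref{thm:3} and Corollary~\ref{cor:1}, $K^*(\epsilon)$ has the following orders up to logarithmic factors.
\begin{center}
\begin{tabular}{l|c|c}
\hline
Setting & Power mean & $K^*(\epsilon)$\\
\hline
MAML-based FL, $r=2$ & $\Gamma_1$ & $\epsilon^{-\max\{3/2,\;b+1/2\}}$\\
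Conventional FL, $r=2$ & $\Gamma_{2/3}$ & $\epsilon^{-\max\{3/2,\;b\}}$\\
MAML-based FL, $r=\infty$ & $\Gamma_{1/2}$ & $\epsilon^{-\max\{3/2,\;(b+1)/2\}}$\\
\hline
\end{tabular}
\end{center}
\end{cor}

\begin{IEEEproof}
Compare \eqref{eq:Gamma} with an integral. Up to constants and logarithms, $\Gamma_\kappa(\vartheta)$ is at most $\max\{1,\vartheta^{1/\kappa-b}\}$, and it is at least this value when $\vartheta n\ge1$. Insert $\vartheta\asymp\epsilon$ in the first two rows and $\vartheta\asymp\epsilon^{1/2}$ in the third.
\end{IEEEproof}

For $b\le1$, adaptation does not change the exponent. For $b>1$ it does, and for $b\ge3/2$ it costs a factor $\epsilon^{-1/2}$ up to logarithms. This compares the worst-case costs of reaching stationarity for the two objectives. It does not compare the quality of the resulting models.

\subsection{Effect of Transmit Power}

Suppose that $1/q_i=1+\nu_i/p_i$, where $\nu_i$ includes the path loss, and that the average power is fixed. For $\kappa\in[1/2,1]$, the mean $\Gamma_\kappa$ is between one and two times $1+(\frac1n\sum_i(\nu_i/p_i)^\kappa)^{1/\kappa}$. The sum is convex in the powers, and a Lagrange multiplier shows that it is minimized by
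\[
p_i\propto\nu_i^{\kappa/(1+\kappa)}.
\]
This rule therefore minimizes the uncapped mean within a factor of two. Its exponent is $1/2$, $2/5$ and $1/3$ in the three rows of Corollary~\ref{cor:2}.

\section{Conclusions}\label{sec:6}

We have shown that the links of a large mobile edge network affect MAML-based FL through one capped power mean of the numbers $1/q_i$. Its order is set by the heterogeneity of the data. Under mean-square heterogeneity it is larger than the order for conventional FL. The upper bounds hold for all $n$, while the lower bounds require $n\ge C/\epsilon$. We have not determined the optimal rate for smaller networks, the optimal sampled data size, or the sharp dependence on $\alpha$ as $\alpha\to0$.

\appendices

\section{Proofs of Lemmas~\ref{lem:1} and~\ref{lem:2}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:1}]
The map $\theta_i$ is $2$-Lipschitz, and
\begin{align*}
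\nabla F_i(w')-\nabla F_i(w)={}&(I-\alpha\nabla^2f_i(w'))\big[\nabla f_i(\theta_i(w'))-\nabla f_i(\theta_i(w))\big]\\
&-\alpha\big[\nabla^2f_i(w')-\nabla^2f_i(w)\big]\nabla f_i(\theta_i(w)).
\end{align*}
This gives the first claim.

Let $\theta=w-\alpha\nabla f(w)$. The vectors $\theta_i(w)-\theta$ sum to zero, and their $\Av_r$ is at most $\alpha\gamma_G$. Expanding each $f_i$ at $\theta$ gives
\[
|F(w)-f(\theta)|\le\Big|\frac1n\sum_i\langle\nabla f_i(\theta)-\nabla f(\theta),\theta_i(w)-\theta\rangle\Big|+\frac L2\alpha^2\gamma_G^2\le\frac32\alpha\gamma_G^2.
\]
Since $\alpha\le1/L$, we have $f(w)\ge f(\theta)$ for every $w$. Hence $\inf f\ge\inf F-\frac32\alpha\gamma_G^2$, and
\[
\|\nabla f(\theta)\|^2\le2L(f(\theta)-\inf f)\le2L(F(w)-\inf F)+6\gamma_G^2.
\]
Finally, $V(w)\le\|\nabla f(\theta)\|+\gamma_G+L\alpha\gamma_G$. Squaring proves the second claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:2}]
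The error $e$ of the inner gradient has mean zero, and $\E\|e\|^2\le\sigma_G^2/d$. Taylor's formula gives
\[
\|\E\nabla f_i(\theta_i-\alpha e)-\nabla f_i(\theta_i)\|\le\frac{\rho\alpha^2\sigma_G^2}{2d}.
\]
The Hessian batch is independent and $\|I-\alpha\nabla^2f_i\|\le2$, so the bias bound follows.

Let $e'=\phi_i^{(1)}-\nabla f_i(\theta_i)$. Then $\E\|e'\|^2\le(1+\alpha^2L^2)\sigma_G^2/d\le2\sigma_G^2/d$. The errors of $\phi_i^{(2)}$ and $\tilde\nabla F_i$ have the form $Ae'-\alpha(\tilde\nabla^2f_i-\nabla^2f_i)\phi_i^{(1)}$, with a fixed matrix $A$ of norm at most $2$. The two terms are uncorrelated. The second has mean square at most $\alpha^2\sigma_H^2\E\|\phi_i^{(1)}\|^2/d$. It remains to use $\E\|\phi_i^{(1)}\|^2\le2\|\nabla f_i(\theta_i)\|^2+4\sigma_G^2$.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{thm:1} and~\ref{thm:2}}\label{app:B}

Let $\mathcal E_k=\|\hat g_k-\nabla F(w_k)\|$. Let $(\mathrm H_k)$ be the statement that $\E V(w_j)^2\le B^2$ for all $j\le k$.

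\begin{lem}\label{lem:outer}
Suppose that, for every $k<N$, $(\mathrm H_k)$ implies $\E\mathcal E_k^2\le(6\delta)^2$. Then Algorithm~\ref{alg:1} outputs an $\epsilon$-FOSP.
\end{lem}

\begin{IEEEproof}
By Lemma~\ref{lem:1},
\begin{equation}\label{eq:descent}
F(w_{k+1})\le F(w_k)-\beta\|\hat g_k\|+\beta e_k,\qquad
e_k=\mathcal E_k+\frac\beta2\big(4L+\alpha\rho V(w_k)\big).
\end{equation}
Under $(\mathrm H_k)$ we have $\E e_k^2\le(7\delta)^2$. If this bound holds at all steps before a step $k<N$, then
\[
\E F(w_k)-\inf F\le\Delta+7k\beta\delta\le2\Delta.
\]
Lemma~\ref{lem:1} then gives $\E V(w_k)^2\le B^2$. By induction, $(\mathrm H_{N-1})$ holds.

Summing \eqref{eq:descent} along each sample path gives $\frac1N\sum_k\|\hat g_k\|\le7\delta+\frac1N\sum_ke_k$. The right side has root mean square at most $14\delta$. The output rule ensures that
\[
\|\hat g_{\hat k}\|\le\frac2N\sum_k\|\hat g_k\|,\qquad\E\mathcal E_{\hat k}^2\le\frac2N\sum_k\E\mathcal E_k^2.
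\]
Thus $(\E\|\nabla F(w_{\hat k})\|^2)^{1/2}\le(28+6\sqrt2)\delta\le\sqrt\epsilon$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:1}]
Let $J$ be the least integer with $2^J\delta\ge B$. Use $r_\ell=r$ and $R_\ell=2^{\ell+1}\delta+2\sqrt{B\delta}$. Assume $(\mathrm H_k)$. By Lemmas~\ref{lem:1} and~\ref{lem:2}, the root mean square of $|u|_r$ is at most $L_F2^\ell\beta+2\sigma/\sqrt d$ at a level $\ell<J$. At level $J$ it is at most $2B+\sigma/\sqrt d$. Both values are at most the corresponding $R_\ell$.

Since $2^J\delta\le2B$ and $J+1\le\frac32 2^{J/2}$, we have $\sum_\ell R_\ell\le14B$. Lemma~\ref{lem:track} bounds the tracking error by $2\delta$, and the bias in Lemma~\ref{lem:2} adds at most $\delta$. So Lemma~\ref{lem:outer} applies. Summing two geometric series gives
\[
X\le\sqrt{\Gamma_\kappa(\vartheta)}\sum_\ell\big(\sqrt{N2^{-\ell}}+1\big)R_\ell
=\mathcal O\Big(\sqrt{\Gamma_\kappa(\vartheta)}\,\big(\sqrt{NB\delta}+B\big)\Big).
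\]
The claim follows from $\E K\le12X^2/\delta^2$ and $N=\mathcal O(\Delta L_F/\epsilon)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:2}]
The implied constants below do not depend on $\alpha\in[0,1/L]$. Take $\vartheta=\epsilon/C$, and evaluate all power means at $\vartheta$. Note that $N\asymp\delta^{-2}$. Assume $(\mathrm H_k)$. By Lemma~\ref{lem:2} and the choice of $d$, each evaluation of $\phi_i^{(1)}$ or $\phi_i^{(2)}$ has a sampling error of root mean square at most $\delta$. For $\phi_i^{(1)}$ this holds for every $i$ and $w$ separately, by the bound on $e'$ above.

For $\phi_i^{(2)}$, use the depth $J$ of the previous proof and $r_\ell=2$. Its exact version has $\Av_2$ at most $\alpha LV(w)$. Its increments have $\Av_2$ at most $\alpha(2L^2+\rho V(w))\|w'-w\|$. We may therefore take $R_\ell\asymp(\alpha2^\ell+1)\delta$. The sum in Lemma~\ref{lem:track} is $\mathcal O(\vartheta^{1/2})$, and the cost is
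\[
\mathcal O\big(\Gamma_1N(\alpha^22^J+1)\big)=\mathcal O\big(\alpha^2\Gamma_1\epsilon^{-3/2}+\Gamma_1\epsilon^{-1}\big).
\]

For $\phi_i^{(1)}$, use the depth $J'=\lceil\log_2N\rceil$. Only step $0$ has level $J'$, and there we take order $2$ and scale $B+\delta$. At all other levels take order $4$. Consider the exact increments
\[
z_i=\nabla f_i(\theta_i(w_k))-\nabla f_i(\theta_i(w_{k-2^\ell})).
\]
Each of them has norm at most $2L2^\ell\beta\le2^\ell\delta$. Hence
\[
\Av_4(z_i)^2\le\Av_\infty(z_i)\Av_2(z_i)\le2^\ell\delta\big(V(w_k)+V(w_{k-2^\ell})\big).
\]
We may take $R_\ell=\sqrt{2^{\ell+1}\delta B}+2\delta$. The sum in Lemma~\ref{lem:track} is $\mathcal O(\vartheta^{1/2}+\vartheta^{3/4}\delta^{-1/2})$. Moreover, $X=\mathcal O(J'\sqrt{N\delta\Gamma_{2/3}}+\sqrt{\Gamma_1})$, so the cost is
\[
\mathcal O\big(\Gamma_{2/3}\epsilon^{-3/2}\log^2(1/\epsilon)+\Gamma_1\epsilon^{-1}\big).
\]

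For large $C$, each tracker has error at most $2\delta$. With the bias in Lemma~\ref{lem:2} the total is at most $5\delta$, so Lemma~\ref{lem:outer} applies. Finally, \eqref{eq:cap} gives $\Gamma_1\le(\max_i\tilde q_i^{-1})^{1/3}\Gamma_{2/3}^{2/3}\le\vartheta^{-1/2}\Gamma_{2/3}$. This absorbs the terms $\Gamma_1\epsilon^{-1}$.
\end{IEEEproof}

\emph{Finite packets.} Replace $u$ by $0$ if $\|u\|>R$. Otherwise round its coordinates toward zero to multiples of $1/(R\sqrt m)$. This does not increase $\|u\|$. It changes the conditional mean by at most $(1+|u|_2^2)/R$. The function $V$ is $2L$-Lipschitz and $\|w_k-w_0\|\le N\beta$, so $|u|_2^2=\mathcal O(1/\epsilon)$ on every sample path. Each $\hat g_k$ is a sum of $\mathcal O(\log(1/\epsilon))$ averages. A suitable $R=\mathcal O(\epsilon^{-2})$ thus adds at most $\delta$ to the error, which Lemma~\ref{lem:outer} allows. The packets then have $\mathcal O(m\log(m/\epsilon))$ bits.

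\section{A Hard Family of Functions}\label{app:C}

Both parts of Theorem~\ref{thm:3} follow from one construction. The notation of this appendix and the next is independent of Section~\ref{sec:4} and Appendix~\ref{app:B}. Logarithms and entropies are natural.

\begin{lem}\label{lem:hard}
There are absolute constants $c_0,C_0>0$ with the following property. Let $T,S,M$ be positive integers, and let $a_i\ge0$ and $\mu_i\in[0,0.01]$ satisfy
\[
\sum_ia_i=1,\qquad\sum_ia_i\mu_i=\frac1T,\qquad\sum_ia_i^2\le\frac{c_0}{T^2},\qquad
S\le\frac{T}{2000\max_iq_i\mu_i^2},\qquad M\ge C_0\log(2STZ).
\]
Then there are a fixed smooth function $P$ and random smooth functions $g_1,\dots,g_n$ on $\R^{2M+1}$ such that:
\begin{itemize}
\item[(i)] $P(0)=0$, $P\ge-1$ and $|g_i|\le C_0$. The derivatives of orders $1,2,3$ of all these functions have norm at most $C_0$.
\item[(ii)] If UE $i$ is given $g_i$, the output $\hat\omega$ of any protocol with $S$ rounds satisfies $\|\nabla(P+T\sum_ia_ig_i)(\hat\omega)\|\ge c_0$ with probability at least $0.9$.
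\end{itemize}
\end{lem}

The function has a valley along a hidden path, as in lower bounds for continuous local search~\cite{hubacek}. Each UE sees the pieces of the valley among exponentially many decoys. Related hiding arguments appear in~\cite{shamir,alistarh}. Step~3 below follows the pattern of pointer chasing~\cite{nisan}. By the choice of $C_0$, we may assume that $M$ is large and that $S,T,Z\le2^{M/100}$.

\subsection*{Step 1: A valley along a path}

For $0<a<b$, fix a smooth even function $\zeta_{a,b}$ that equals $1$ on $[0,a]$, is nonincreasing on $[a,b]$, and vanishes beyond $b$. Fix a smooth $\psi\ge0$ that vanishes outside $(-0.6,0.6)$ and satisfies $\sum_{t\in\mathbb Z}\psi(s-t)=1$. Let $\psi_0(s)=\sum_{t\le0}\psi(s-t)$.

Write $\omega=(s,x)\in\R\times\R^{2M}$, and split $x$ into two blocks of length $M$. Let $x^{[t]}$ be the projection of $x$ on block $t\bmod2$. For $u\in\R^M$, let $\iota_tu$ have $u/\sqrt M$ in that block and $0$ in the other.

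The \emph{sites} are $(0,0)$ and the pairs $(t,u)$ with a layer $1\le t\le T$ and a label $u\in\{\pm1\}^M$. For $t\ge1$ define
\begin{align*}
Q_{t,u}&=\zeta_{.01,.02}(\|x^{[t]}-\iota_tu\|),\\
\Omega_{t,u}&=\zeta_{.6,.7}(s-t)\,\zeta_{.02,.03}(\|x^{[t]}-\iota_tu\|)\,\zeta_{3,4}(\|x\|).
\end{align*}
For the site $(0,0)$, set $Q_{0,0}=0$ and omit the middle factor of $\Omega_{0,0}$. With a small absolute constant $\eta\in(0,1)$, let
\begin{align*}
P&=s-2s\psi_0(s)+\int_0^{\|x\|}(1-\zeta_{2,3}),\\
\Phi_{t,u}&=-2s\psi(s-t)Q_{t,u}+\eta\,\Omega_{t,u}\big(\tfrac12\|x\|^2-\langle x,\iota_tu\rangle-14\big),\\
\Psi_{t,u}[z^-,z^+]&=-\eta\,\Omega_{t,u}\sum_{\pm}\zeta_{.7,1}\big(s-(t\pm1)\big)\langle x,\iota_{t\pm1}z^\pm\rangle.
\end{align*}
A \emph{path} is a sequence of labels $v=(v_1,\dots,v_T)$, with the convention $v_{-1}=v_0=v_{T+1}=0$. Its valley is
\[
G=P+\sum_{t=0}^T\big(\Phi_{t,v_t}+\Psi_{t,v_t}[v_{t-1},v_{t+1}]\big).
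\]
We claim that
\begin{equation}\label{eq:valley}
Q_{T,v_T}(x)=0\quad\Longrightarrow\quad\|\nabla G(s,x)\|\ge\eta/100.
\end{equation}

To prove this, put
\[
\Theta=\psi_0(s)+\sum_{t=1}^T\psi(s-t)Q_{t,v_t}\in[0,1],\qquad
\Omega=\sum_{t=0}^T\Omega_{t,v_t},\qquad
c(s)=\sum_{t=1}^T\zeta_{.7,1}(s-t)\iota_tv_t.
\]
Then $\|c\|\le\sqrt2$. If $|s-t|\le0.7$, only the terms $t-1,t,t+1$ contribute to $c$, and $c^{[t]}=\iota_tv_t$. Therefore
\[
G=s-2s\Theta+\int_0^{\|x\|}(1-\zeta_{2,3})+\eta\,\Omega\big(\tfrac12\|x\|^2-\langle x,c\rangle-14\big).
\]
At most two terms of $\Omega$ are nonzero at any point. We can thus fix $\eta$ so that the last summand has an $s$-derivative of at most $1/2$ in absolute value. If $\Theta\in\{0,1\}$, then $\nabla\Theta=0$ and $|\partial_sG|\ge1/2$.

Suppose now that $0<\Theta<1$. Then $s>0.4$. Every cutoff in $x$ that contributes to $\Theta$ or $\Omega$ has a nonpositive derivative in the direction $x-c$. The bracket that multiplies $\Omega$ is negative for $\|x\|\le4$. Hence each summand of $G$ has a nonnegative derivative in the direction $x-c$.
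\begin{itemize}
\item If $\|x\|\ge3$, the integral contributes at least $\|x\|-\sqrt2\ge\|x-c\|/3$. Thus $\|\nabla G\|\ge1/3$.
\item If $\|x\|<3$, then $\Theta>0$ implies $\Omega\ge1$. The last summand contributes at least $\eta\|x-c\|^2$, so $\|\nabla G\|\ge\eta\|x-c\|$.
\end{itemize}
It remains to exclude $\|x-c\|<0.01$. In that case $Q_{t,v_t}=1$ for every $1\le t\le T$ with $\psi(s-t)>0$. As $Q_{T,v_T}=0$, we get $\psi(s-T)=0$. Then $\Theta>0$ forces $s<T-0.4$, and so $\Theta=\sum_{t\in\mathbb Z}\psi(s-t)=1$. This contradiction proves \eqref{eq:valley}.

\subsection*{Step 2: Sharing the valley among the UEs}

Draw the path $v$ uniformly. UE $i$ receives a table $X_i$ with one entry for each site. An entry is either empty or a pair $(z^-,z^+)$ of sign vectors of length $M$. Given $v$, all entries of all tables are independent, with the following laws.
\begin{itemize}
\item At a site $(t,v_t)$ the entry is \emph{planted}. It is nonempty, its coordinates are independent, and $\E z^\pm=\mu_iv_{t\pm1}$.
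\item Every other entry has the \emph{null law} $\nu$. It is nonempty with probability $2^{-M/20}$, and it is then uniform. A nonempty null entry is a \emph{decoy}.
\end{itemize}
A \emph{cluster} is a Hamming ball of radius $0.0009M$ in one layer. By the entropy bound on binomial sums, it has at most $2^{M/60}$ sites. For given $x$ and $t\ge1$, all labels with $\|x^{[t]}-\iota_tu\|\le0.03$ lie in one cluster.

Call a table \emph{crowded} if some cluster has more than $120$ nonempty entries. For a crowded table let $g_i=0$. Otherwise let
\[
g_i=\sum_{(t,u):\,X_i(t,u)\text{ nonempty}}\Big(\frac1T\Phi_{t,u}+\Psi_{t,u}[X_i(t,u)]\Big).
\]
Each point lies in the supports of at most $240$ summands, and $|s|\le2T$ on these supports. All cutoffs are radial, so their derivative bounds do not depend on $M$. This proves (i).

We next compare $P+T\sum_ia_ig_i$ with $G$. There are three sources of error.

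\emph{Planted entries.} At a site $(t,v_t)$, the vector $T\sum_ia_iz_i^\pm-v_{t\pm1}$ has independent centered coordinates. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $c_0$. Each coordinate $e$ therefore has $\E\exp(e^2/(4c_0))\le\sqrt2$. So the squared norm of the vector exceeds $8c_0M$ with probability at most $\exp(-M)$. Outside these $2(T+1)$ events, the linearity of $\Psi$ bounds the gradient error by $\mathcal O(\sqrt{c_0})$.

\emph{Decoys.} Fix a cluster, and let $N_i$ count the decoys of UE $i$ in it. Put $a^*=\sqrt{c_0}/T$, which is at least $\max_ia_i$ and at least $2^{-M/60}$. Using $y^p\le1+py$ for $y\ge1$ and $p\in[0,1]$, we get
\[
\E\,2^{(M/60)\sum_ia_iN_i/a^*}\le\exp\big(2^{M/60}\,2^{-M/20}\,2^{M/60}/a^*\big)\le3.
\]
Thus $\sum_ia_iN_i\ge120a^*$ has probability at most $3\cdot2^{-2M}$. There are at most $T2^M$ clusters. Except with probability $3T2^{-M}$, the decoys therefore change the gradient by $\mathcal O(Ta^*)=\mathcal O(\sqrt{c_0})$ everywhere.

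\emph{Crowded tables.} The same computation for one UE, with weight $1$ and $a^*=1$, shows that a table is crowded with probability at most $3T2^{-M}$. By Markov's inequality, the crowded tables have total weight at most $2^{-M/2}$, except with probability $3T2^{-M/2}$. Omitting their planted terms changes the gradient by $\mathcal O(T2^{-M/2})$.

Choose $c_0\le\eta/200$ small, and then $C_0$ large. With probability at least $0.99$, the total gradient error is at most $\eta/200$ everywhere. By \eqref{eq:valley}, property (ii) will follow if the output $(\hat s,\hat x)$ of every protocol satisfies
\begin{equation}\label{eq:goal}
\PP\big(Q_{T,v_T}(\hat x)>0\big)\le0.02.
\end{equation}

\subsection*{Step 3: Undiscovered sites hardly affect the transcript}

Give each UE its whole table, and fix the random coins of the protocol. Let $\Pi_j$ be the sequence of decoded packets and erasures in the first $j$ rounds, and let $\Pi_\infty=\Pi_S$. Let $A_i(\pi)$ be the set of tables of UE $i$ that agree with its decoded packets in a transcript $\pi$. Given $v$ and $\Pi_j=\pi$, the tables are independent, and $X_i$ is conditioned only on $A_i(\pi)$.

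Let $\PP_t$ be the law in which the sites $(0,v_0),\dots,(t,v_t)$ are planted and all other entries are null. The true law is $\PP_T$. Put $\Lambda=2^{M/12}$. Each planted law has density at most $2^{M/20}1.01^{2M}\le\Lambda$ with respect to $\nu$.

For $1\le t\le T$ we define a list $\mathcal L_t(\pi)$ of labels that depends only on $\pi$ and $v_{<t}$. Suppose first that $\pi$ has length less than $S$. Let $i$ be the next scheduled UE, let $A=A_i(\pi)$, and let $\mathsf m$ be its next packet, viewed as a function of $X_i$. Let $W$ be the vector $z^+$ in $X_i(t-1,v_{t-1})$.

Let $\PP^\circ$ be the law of $X_i$ under $\PP_{t-1}(\cdot\mid v)$, modified so that $W$ is uniform. This law depends only on $v_{<t}$. Define the score
\[
\mathsf J(u)=\E^\circ\Big[\KL\big(\PP^\circ(X_i(t,u)\in\cdot\mid A,\mathsf m,W)\,\big\|\,\nu\big)\,\Big|\,A\Big].
\]
Let $\mathcal L_t(\pi)$ consist of the $\lceil2^{M/2}\rceil$ labels with the largest scores, with ties broken in a fixed order. If $\PP^\circ(A)=0$, let it be empty.

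Given $W$, the entries in layer $t$ are independent with law $\nu$. Relative entropy with respect to a product law is superadditive. With Jensen's inequality, this gives
\begin{equation}\label{eq:scores}
\sum_u\mathsf J(u)\le\E^\circ\Big[\log\frac1{\PP^\circ(A\mid W)}\,\Big|\,A\Big]+H(\mathsf m\mid A,W)\le\log\frac1{\PP^\circ(A)}+Z.
\end{equation}
If $\pi$ has length $S$, let $\mathcal L_T(\pi)=\{u:Q_{T,u}(\hat x)>0\}$, which lies in one cluster, and let the other lists be empty. Let $\tau_t$ be the first $j\le S$ with $v_t\in\mathcal L_t(\Pi_j)$, or $\infty$ if there is none. Set $\tau_0=0$.

Let $Y_i=X_i(t,v_t)$ and $Y=(Y_i)_i$. In the \emph{decoupled law} at layer $t$, the pair $(v,\Pi_S)$ has the law $\PP_{t-1}$. Given $v$, the entries $Y$ have their planted law and are independent of the transcript. We claim that
\begin{equation}\label{eq:hide}
\text{the laws of $(v,Y,\Pi_{\tau_t})$ under $\PP_t$ and under the decoupled law have $\TV\le2^{-M/10}$.}
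\end{equation}

Couple the two transcripts round by round, with the same $v$, $Y$ and erasures. Consider a common prefix $\pi$ of length $j<\min\{\tau_t,S\}$. Let $\mathsf P$ be the law of $X_i$ under $\PP_{t-1}(\cdot\mid v,A)$, and let $y$ denote its entry at $(t,v_t)$. The two laws of the next packet are $\mathsf P_{\mathsf m\mid y=Y_i}$ and $\mathsf P_{\mathsf m}$. Conditional laws on null events may be chosen arbitrarily.

The density of $\mathsf P$ with respect to $\PP^\circ(\cdot\mid A)$ depends only on $W$, and it is at most $(1.01/0.99)^M\le\Lambda$. By convexity of relative entropy,
\[
\KL(\mathsf P_{y,\mathsf m}\|\nu\otimes\mathsf P_{\mathsf m})\le\E_{\mathsf P}\,\KL(\mathsf P_{y\mid\mathsf m,W}\|\nu)\le\Lambda\,\mathsf J(v_t).
\]
The triangle inequality and Pinsker's inequality give
\[
\E_{y\sim\nu}\TV(\mathsf P_{\mathsf m\mid y},\mathsf P_{\mathsf m})
\le\TV(\nu,\mathsf P_y)+\TV(\mathsf P_{y,\mathsf m},\nu\otimes\mathsf P_{\mathsf m})\le\sqrt{2\Lambda\,\mathsf J(v_t)}.
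\]
The coupling fails with probability at most the sum of the one-round distances, averaged under the decoupled law. Under that law, given $v$ and $\pi$, the entry $Y_i$ has density at most $\Lambda$ with respect to $\nu$.

Since $v_t\notin\mathcal L_t(\pi)$, its score is at most $2^{-M/2}$ times the right side of \eqref{eq:scores}. Also $\PP^\circ(A)\ge1.01^{-M}\PP_{t-1}(\Pi_j=\pi\mid v)$. The entropy of the transcript is at most $S(Z+1)$, so $\E_{t-1}\log(1/\PP^\circ(A))\le M+S(Z+1)$. By Jensen's inequality, the failure probability is at most
\[
S\Lambda\sqrt{2\Lambda\,2^{-M/2}\big(Z+M+S(Z+1)\big)}\le2^{-M/10}.
\]
This proves \eqref{eq:hide}.

\subsection*{Step 4: Most steps along the path are slow}

Put $\mu_*=\max_iq_i\mu_i^2$ and $S_0=\lfloor1/(1000\mu_*)\rfloor$. The times $\bar\tau_t=\min_{t\le t'\le T}\tau_{t'}$ are nondecreasing, and $\bar\tau_0=0$. For $0\le t<T$, let
\[
E_t=\big\{\bar\tau_{t+1}\le\min\{S,\bar\tau_t+S_0\}\big\}.
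\]
We show that $\PP_T(E_t)\le0.01$.

For each $t'>t$, the event $E_t$ is determined by $(v,\Pi_{\tau_{t'}})$. Applying \eqref{eq:hide} at these layers gives $\PP_T(E_t)\le\PP_t(E_t)+T2^{-M/10}$.

Along one transcript, the lists of one layer contain at most $2^{3M/4}$ labels in total. Under $\PP_t$, a label $v_{t'}$ with $t'\ge t+2$ is independent of $(v_{<t'},\Pi_S)$. Hence all such $\tau_{t'}$ are infinite, except with probability $T2^{-M/4}$. When they are infinite, $E_t$ implies
\begin{equation}\label{eq:list}
v_{t+1}\in\bigcup_{j\le\min\{S,\tau_t+S_0\}}\mathcal L_{t+1}(\Pi_j).
\end{equation}

Let $W_i$ be the vector $z^+$ in $X_i(t,v_t)$. Under $\PP_t$, given $v$, $\Pi_{\tau_t}$ and $(W_i)_i$, the tables are independent. The conditional law of $X_i$ depends only on $(v_{\le t},\Pi_{\tau_t},W_i)$. We keep these conditional laws, extended arbitrarily on null events, and give $(v,(W_i)_i,\Pi_{\tau_t})$ its decoupled law. By \eqref{eq:hide}, this changes the probability of \eqref{eq:list} by at most $2^{-M/10}$. For $t=0$ no change is needed. Now $(v_{\le t},\Pi_{\tau_t})$ is independent of $(v_{t+1},(W_i)_i)$, and we condition on the former.

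During the next $S_0$ rounds, reveal the whole table of a UE when its packet is decoded for the first time. This information and the erasures determine the transcript. Given $v_{t+1}$, an unrevealed table is independent of all observations so far. It depends on $v_{t+1}$ only through $W_i$, whose law has relative entropy at most $M\mu_i^2$ from the uniform law. A round that schedules UE $i$ thus adds at most $q_iM\mu_i^2$ to the mutual information with $v_{t+1}$. The total is at most $S_0M\mu_*\le M/1000$.

By Fano's inequality for lists, \eqref{eq:list} has probability at most
\[
\frac{M/1000+\log2}{(M/4)\log2}\le0.007
\]
for large $M$. Adding the exponentially small errors gives $\PP_T(E_t)\le0.01$.

If $Q_{T,v_T}(\hat x)>0$, then $\bar\tau_T\le S\le T(S_0+1)/2$. In that case at least $T/2$ of the events $E_t$ occur. Markov's inequality gives \eqref{eq:goal}, and Lemma~\ref{lem:hard} is proved. \hfill$\blacksquare$

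\section{Proof of Theorem~\ref{thm:3}}

In both parts, $w_0=0$ and each UE has a single sample, whose loss is determined by $g_i$. We take $M=\lfloor(m-2)/2\rfloor$, and the losses ignore any spare coordinates.

We will arrange that the event in Lemma~\ref{lem:hard}(ii) implies $\|\nabla F(\hat w)\|\ge2\sqrt\epsilon$. This gives $K^*(\epsilon)\ge S/10$. Indeed, suppose that $\E K\le S/10$ on every instance. Stopping the protocol after $S$ rounds changes its output with probability at most $0.1$. Hence $\E\|\nabla F(\hat w)\|^2\ge0.8\cdot4\epsilon>\epsilon$ on average over our instances.

\subsection*{Part (a): MAML-based FL}

\emph{Weights.} We will take $T=\lfloor c_1/(2\sqrt\epsilon)\rfloor$, for a constant $c_1>0$ found below. Choose $C$ so large that $(C\epsilon)^{-1/2}\le T/400$ and $16/n\le c_0/T^2$. Take $\tilde q_i$ from \eqref{eq:Gamma} with $\vartheta=(C\epsilon)^\kappa$, and let $b_i=(\Gamma\tilde q_i)^{-1/2}$. Then $\frac1n\sum_ib_i^{2\kappa}=1$, and \eqref{eq:cap} gives $b_i\le T/400$.

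Let $\gamma=\gamma_G/100$ and $\mathcal H=\{1,\dots,\lceil n/2\rceil\}$. For $i\in\mathcal H$, set
\[
\gamma_i=\gamma(1+b_i^{2\kappa-1}),\qquad
a_i=\frac{\gamma_i}{\sum_{j\in\mathcal H}\gamma_j},\qquad
\mu_i=\frac{b_i}{T\sum_{j\in\mathcal H}a_jb_j}.
\]
For the other UEs, set all three numbers to zero. We have $\Av_r(\gamma_i)\le2\gamma$, because $(2\kappa-1)r=2\kappa$ for finite $r$ and $2\kappa-1=0$ for $r=\infty$. Hence $n\gamma/2\le\sum_i\gamma_i\le2n\gamma$ and $\sum_ia_i^2\le16/n$.

The set $\mathcal H$ contains the largest $b_i$, so $\sum_{\mathcal H}b_i^{2\kappa}\ge n/2$ and $\sum_ia_ib_i\ge1/4$. It follows that
\[
\mu_i\le\frac{4b_i}{T}\le0.01,\qquad q_i\mu_i^2\le\frac{16}{\Gamma T^2}.
\]
Lemma~\ref{lem:hard} thus applies with $S=\lfloor\Gamma T^3/32000\rfloor$. Its condition on $M$ follows from the condition on $m$.

\emph{Losses in $\mathcal H$.} Write $w=(y,\omega)$ with $y\in\R$. Let $\ell=\alpha\gamma/8$ and $\chi(y)=y\,\zeta_{\ell,2\ell}(y)$. For a small constant $\lambda>0$, let
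\[
f_i(y,\omega)=\gamma_iy-\lambda\chi(y)g_i(\omega).
\]
The adaptation step moves $y$ to $y-\alpha\gamma_i+\alpha\lambda\chi'(y)g_i(\omega)$. Take $\lambda$ so small that $\lambda|\chi'g_i|\le\gamma/2$. If $|y|\le2\ell$, both this point and $y-\alpha\gamma_i$ are at most $-2\ell$, where $\chi$ vanishes. If $|y|>2\ell$, the adapted model is $(y-\alpha\gamma_i,\omega)$. In both cases,
\begin{equation}\label{eq:linear}
F_i(y,\omega)=\gamma_iy-\alpha\gamma_i^2+\lambda\big(\alpha\gamma_i\chi'(y)-\chi(y-\alpha\gamma_i)\big)g_i(\omega).
\end{equation}
Thus adaptation multiplies $g_i$ by $\gamma_i$, although the Hessian of $f_i$ does not depend on $\gamma_i$.

\emph{The other losses.} The remaining $n'=\lfloor n/2\rfloor$ UEs confine $y$. Let $\bar\gamma=\sum_i\gamma_i/n'\in[\gamma,6\gamma]$ and $\lambda'=\lambda\alpha\bar\gamma/T$. These UEs all have the loss $h(y)+\lambda'P(\omega)$, where
\[
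h'(y)=\bar\gamma\,\varphi(z),\qquad
\varphi(z)=\int_0^z\zeta_{4,5},\qquad
z=\frac{\varsigma y}{\bar\gamma}-\frac1{(1-\alpha\varsigma)^2}.
\]
Here $\varsigma\in(0,L/4]$ is a small constant. The function $H(y)=h(y-\alpha h'(y))$ satisfies
\[
H'(y)=\bar\gamma\big(1-\alpha\varsigma\varphi'(z)\big)\,\varphi\big(z-\alpha\varsigma\varphi(z)\big).
\]
For $|z|\le4$, this gives $H'(y)+\bar\gamma=(1-\alpha\varsigma)^2\varsigma y$. For $|z|>4$, we have $|H'(y)|\ge9\bar\gamma/4$, and $H'(y)$, $z$ and $y$ have the same sign. Therefore
\begin{equation}\label{eq:confine}
\operatorname{sgn}(y)\big(H'(y)+\bar\gamma\big)\ge\min\{\varsigma|y|/2,\gamma\}.
\end{equation}

\emph{The assumptions.} By \eqref{eq:linear}, up to an additive constant,
\begin{align}
\frac n{n'}F={}&H(y)+\bar\gamma y+\lambda'T\chi'(y)\sum_ia_ig_i(\omega)
-\frac\lambda{n'}\sum_{i\in\mathcal H}\chi(y-\alpha\gamma_i)g_i(\omega)\nonumber\\
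&+\lambda'P\big(\omega-\alpha\lambda'\nabla P(\omega)\big).\label{eq:F}
\end{align}
We choose $\varsigma$ first and then $\lambda$, depending only on the fixed problem constants. We have $|h'|\le30\gamma$, $|h''|\le\varsigma$ and $|h'''|=\mathcal O(\varsigma^2/\gamma)$. For small choices, all Hessians are $\rho$-Lipschitz and have norm at most $\min\{L,\gamma_H/2\}$. Also,
\[
\Av_r(\nabla f_i)\le32\gamma+\mathcal O(\lambda)\le\gamma_G/2.
\]
This gives Assumptions~\ref{as:1}--\ref{as:4} and the gradient bound for $r=\infty$. By \eqref{eq:confine}, $H(y)+\bar\gamma y$ is minimal at $y=0$. Lemma~\ref{lem:hard}(i) then gives $F(0)-\inf F=\mathcal O(\lambda)\le\Delta$.

\emph{The gradient.} If $|y|>\ell$, then \eqref{eq:confine} and \eqref{eq:F} give
\[
\frac n{n'}|\partial_yF|\ge\min\{\varsigma\ell/2,\gamma\}-\mathcal O(\lambda),
\]
which is a positive constant for small $\lambda$. If $|y|\le\ell$, then $\chi'(y)=1$ and $\chi(y-\alpha\gamma_i)=0$ for $i\in\mathcal H$. In this case
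\[
\frac n{n'}\nabla_\omega F=\lambda'\Big(\nabla\big(P+T\textstyle\sum_ia_ig_i\big)(\omega)+\mathcal O(\alpha\lambda')\Big).
\]
For small $\lambda$, the last error is at most $c_0/2$. So the event in Lemma~\ref{lem:hard}(ii) implies $\|\nabla F(\hat w)\|\ge c_1/T$, where $c_1>0$ depends only on the fixed constants. Our choice of $T$ makes this at least $2\sqrt\epsilon$. Thus $K^*(\epsilon)\ge S/10\ge c\,\Gamma\epsilon^{-3/2}$.

\subsection*{Part (b): Conventional FL}

Let $j_0=\lceil C\epsilon n\rceil$. Choose $j\in\{j_0,\dots,n\}$ to maximize $(j/n)^{3/2}/q_j$, and call the maximum $\Gamma'$. Then $\Gamma'\le\Gamma$, and
\begin{equation}\label{eq:weak}
\Gamma^{2/3}\le(\Gamma')^{2/3}\sum_{i=1}^n\frac1{\max\{i,j_0\}}\le(\Gamma')^{2/3}\Big(1+\log\frac1\epsilon\Big).
\end{equation}
Put $\theta=j/n$. For a small constant $\lambda>0$, let $T=\lfloor\frac12\lambda c_0\sqrt{\theta/\epsilon}\rfloor$. Take $a_i=1/j$ and $\mu_i=1/T$ for $i\le j$, and zero for $i>j$. For large $C$, the bound $\theta\ge C\epsilon$ gives $T\ge100$, and the bound $n\ge C/\epsilon$ gives $1/j\le c_0/T^2$. Lemma~\ref{lem:hard} applies with $S=\lfloor T^3/(2000q_j)\rfloor$. Define
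\[
f_i(w)=\frac\lambda\theta\Big(g_i+\frac PT\Big)(\sqrt\theta\,w)\quad(i\le j),\qquad f_i=0\quad(i>j).
\]
The second and third derivatives of these losses are $\mathcal O(\lambda)$, and so is $\Av_2(\nabla f_i)$. Moreover,
\[
F(w)=\frac\lambda T\Big(P+T\sum_ia_ig_i\Big)(\sqrt\theta\,w)
\]
has an initial gap $\mathcal O(\lambda)$. All assumptions therefore hold for small $\lambda$. Apply Lemma~\ref{lem:hard}(ii) to $\hat\omega=\sqrt\theta\,\hat w$. On its event, $\|\nabla F(\hat w)\|\ge\lambda c_0\sqrt\theta/T\ge2\sqrt\epsilon$. Hence $K^*(\epsilon)\ge S/10\ge c\,\Gamma'\epsilon^{-3/2}$, and \eqref{eq:weak} completes the proof. \hfill$\blacksquare$

\end{document}
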